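# Landscape Complexity for Discrimination between Structured Data: Exact Rates for Critical Points and Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential growth rate of the expected number of critical points of a perceptron loss built from any fixed number of Gaussian data classes, whose covariances need not commute. The count is resolved by the loss and by the fraction of descent directions. This removes the determinant hypothesis of Tsironis and Moustakas for their one-class and two-class losses, and corrects a term in their two-class formula. We then obtain a variational formula for the local minima of the same landscape. For standard classification losses it is exact at all but countably many sampling ratios.

## I. Introduction

A classifier separates datasets by exploiting differences in their structure, and the same differences shape the landscape on which it is trained. A basic model is the loss

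$$L(w)=\frac1m\sum_{\mu=1}^m\sigma_{c(\mu)}(w^\top\xi_\mu),\qquad w\in\mathbb S^{d-1}.\tag{1}$$

The samples $\xi_\mu\sim N(0,\Sigma_{c(\mu)})$ are independent and belong to $K$ classes. Class $c$ has $m_c$ samples, with $m_c/d\to\beta_c>0$ and $\beta=\sum_c\beta_c>1$. The cases $K=1$ and $K=2$ are the correlated perceptron and the discriminating perceptron of Tsironis and Moustakas [1], once class weights and signs are absorbed into $\sigma_c$.

Let $\iota(w)$ be the fraction of negative eigenvalues of the spherical Hessian. We study

$$\mathcal N(B)=\#\{w:\nabla L=0,\ (L,\iota)\in B\},\qquad \mathcal N_t(B)=\#\{w:\nabla L=0,\ L\in B,\ \nabla^2L\succ t\},$$

where $B\subset\mathbb R^2$ and $B\subset\mathbb R$, respectively, are Borel sets. Almost surely $\mathcal N_0$ is the number of local minima.

The computation in [1] concerns all critical points and assumes that a random determinant concentrates. Local minima are left there as an open problem. We prove the determinant estimate at the required exponential scale, and we treat both counts for every $K$.

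## II. Related Works

The Kac-Rice approach to high-dimensional landscapes was developed for Gaussian fields in [2,3]. Maillard, Ben Arous and Biroli [4] extended it to empirical risks with white data, under a hypothesis on the small eigenvalues of the Hessian. The work [1] added correlations and a second class. General determinant asymptotics are available in [5], but, as noted in [1], they do not cover these models.

For local minima, Asgari, Montanari and Saeed [6] proved an upper bound for multi-index models with one covariance. Montanari and Saeed [7] gave it a finite-dimensional form in the single-index case. Maillard, Bonnaire and Biroli [8] refined the bound at a physics level of rigor, and showed that outliers of the Hessian can destabilize points with a stable bulk. An exact count must therefore include the cost of suppressing such outliers.

Outlier costs are known for deformed GOE matrices [9,10] and were used for the spiked tensor model in [11]. Our reduction of the outliers to a finite random matrix is in the spirit of [12]. The additional obstacle here is that non-commuting covariances need not have a common finite-dimensional subspace that contains $w$ and is even approximately invariant. We overcome it with a slowly varying partition of unity, an idea borrowed from IMS localization and from quasicentral approximate units [13]. We also use Gordon's comparison inequality [14,15] and a conditioning argument of Csiszár [16].

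## III. Main Results

We make two assumptions, with fixed $0<\lambda_-\le\lambda_+$.

**(A1)** Each $\sigma_c$ is $C^2$. The functions $\sigma_c',\sigma_c''$ are bounded and have at most countably many zeros. For some $\theta>1/\beta$, $\int|\sigma_c'|^{-\theta}dN(0,\lambda_+)<\infty$.

**(A2)** We have $\lambda_-\preceq\Sigma_c\preceq\lambda_+$ and $\Sigma_c=\Sigma_c^b\oplus\Sigma_c^o$ on $\mathbb R^{d-r}\oplus\mathbb R^r$, with $r\ge0$ fixed. The blocks $\Sigma_c^o$ converge. There are symmetric elements $a_1,\dots,a_K$, generating a real $C^*$-algebra $\mathcal A$ with a faithful trace $\tau$, such that for every non-commutative polynomial $P$,

$$d^{-1}\operatorname{Tr}P(\Sigma^b)\to\tau(P(a)),\qquad\|P(\Sigma^b)\|\to\|P(a)\|.$$

Assumption (A1) covers the logistic loss, $\tanh$, the sigmoid and its square. For $K=1$, (A2) says that the spectrum has a limit with finitely many convergent outliers. For general $K$ it allows, for example, independently rotated covariances [17].

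### The Landscape Formula for Critical Points

A *state* $\omega=(\omega^b,w_0)$ consists of a vector $w_0\in\mathbb R^r$ and a symmetric positive functional $\omega^b$ on $\mathcal A$ of mass $1-|w_0|^2$. For unit vectors $w=(w^b,w^o)$, we write $\omega_w\to\omega$ if $w^o\to w_0$ and $w^{b\top}P(\Sigma^b)w^b\to\omega^b(P(a))$ for all $P$. Set

$$\operatorname{Ent}(\omega)=\tfrac12\inf_{A\in\mathcal A,\ A\succ0}\{\omega^b(A)-1-\tau(\log A)\}.$$

A state defines the Hilbert space $\mathcal H_\omega=L^2(\mathcal A,\omega^b)\oplus\mathbb R^r$, the unit vector $w=(1,w_0)$ in it, and the operators $\Sigma_c=a_c\oplus\lim\Sigma_c^o$.

Let $\nu=(\nu_c)$ be laws for the inputs $y=w^\top\xi$, and put $p_c=\beta_c/\beta$. Define

$$\ell=\sum_cp_c\nu_c(\sigma_c),\quad f_c=p_c\nu_c(\sigma_c'^2),\quad\kappa_c=p_c\nu_c(y\sigma_c'),\quad S=\sum_cf_ca_c,$$

and let $f=\sum f_c$, $\kappa=\sum\kappa_c$. Both in $\mathbb R^d$ and in $\mathcal H_\omega$, set $\rho_c=w^\top\Sigma_cw$ and

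$$\Sigma_{c,w}=\Sigma_c-\frac{\Sigma_cww^\top\Sigma_c}{\rho_c},\quad S_w=\sum_cf_c\Sigma_{c,w},\quad b=\sum_c\frac{\kappa_c}{\rho_c}\Sigma_cw-\kappa w,\quad\mathcal E=b^\top S_w^{-1}b.$$

The inverse is taken on $w^\perp$, where $S_w\succeq\lambda_-f$.

The bulk law $\pi$ of the Hessian has Stieltjes transform $\tau(G(z))$, where $D=\sigma_c''(y)$ and

$$G=\Big(\sum_c\bar s_ca_c-\kappa-z\Big)^{-1},\qquad\beta s_c=\tau(a_cG),\qquad\bar s_c=p_c\nu_c\Big(\frac D{1+s_cD}\Big).\tag2$$

We take the analytic solution for which $s_c$ vanishes at infinity. Put $U(\nu)=\int\log|x|\,d\pi$ and $\iota(\nu)=\pi((-\infty,0))$. Finally, let

$$F(\omega,\nu)=\tfrac12\log(\beta e)+\operatorname{Ent}(\omega)-\tfrac12\tau(\log S)+U(\nu),$$

$$\Psi(B)=\sup_{\omega,\ \nu:\,(\ell,\iota)\in B}\Big\{F(\omega,\nu)-\frac\beta2\mathcal E-\sum_c\beta_c\operatorname{KL}(\nu_c|N(0,\rho_c))\Big\}.\tag3$$

All suprema over laws are restricted to finite relative entropy.

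**Theorem 1.** *Under (A1) and (A2),*

$$\Psi(B^\circ)\le\liminf\frac1d\log\mathbb E\mathcal N(B)\le\limsup\frac1d\log\mathbb E\mathcal N(B)\le\Psi(\overline B).$$

*If $B=I\times\mathbb R$ for an interval $I$ with non-empty interior, the limit exists and equals $\Psi(B)$.*

For $K=1$ one finds $\mathcal E=\kappa^2(w^\top\Sigma^{-1}w-1/\rho)/f$, as in [1]. For $K=2$, that paper uses $b^\top x$ with $x=(\sum f_c\Sigma_c)^{-1}b$ in place of $\mathcal E$. The two agree only when $x^\top\Sigma_cw=0$ for every $c$, and otherwise $\mathcal E$ is larger. The finite-rank part of $S_w$ therefore contributes at exponential order.

### The Landscape Formula for Local Minima

Fix a state $\omega$ and a level $n$. Let $V_k\subset\mathcal H_\omega$ be spanned by $\mathbb R^r$ and the vectors $P(\Sigma)w$ with $\deg P\le k$. Write $V=V_n$, and let $\Sigma_c^V$ be the compression of $\Sigma_c$ to $V$.

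The order parameter is now a family $Q=(Q_c)$ of laws of $x\in V$. Put $y=w^\top x$, $g=\sigma_c'(y)$ and $\mathbb E_Q=\sum p_c\mathbb E_{Q_c}$, and let $\nu_c$ be the law of $y$. We call $Q$ *critical* if $\mathbb E_Q[gx]=\kappa w$.

Round $\sigma_c''(y)$ up to a multiple of $1/n$. A *cell* $j$ consists of a class $c(j)$ and a rounded value $D_j$. Only cells of positive mass are retained. Define

$$M_j=\mathbb E_Q[\mathbf 1_j\,(g,x)(g,x)^\top],\qquad\mathcal U=\bigoplus_j(\mathbb R\oplus V),\qquad\mathbf D=\bigoplus_jD_jI.$$

Stack the matrices $M_j^{1/2}$ into a map $\mathbb R\oplus V\to\mathcal U$. Call its first column $\mathbf g$ and its restriction to $V$ $\mathbf x$. With $P_c$ the projection onto the cells of class $c$, set

$$\Theta=\sum_cP_c\otimes a_c-\Big(\sum_cP_c\mathbf g\otimes a_c\Big)S^{-1}\Big(\sum_cP_c\mathbf g\otimes a_c\Big)^\top,\qquad\mathsf h=\sum_jD_ja_{c(j)}^{1/2}W_ja_{c(j)}^{1/2}-\kappa.$$

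Here $W_j$ is the Marchenko-Pastur limit of $Z_j^\top Z_j/m$, where $Z_j$ is standard Gaussian with $d$ columns and about $m\,\mathbb E_Q\mathbf 1_j$ rows. The $W_j$ are free from each other and from $\mathcal A$, and $\tau$ also denotes the trace of the enlarged algebra.

Call a matrix $\Gamma\succeq0$ on $\mathcal U$ *admissible* if

$$(\mathbf xh+\Gamma^{1/2}z)^\top\mathbf D(\mathbf xh+\Gamma^{1/2}z)+|z|^2-(\kappa+t)|h|^2>0\tag4$$

for all non-zero $(h,z)\in(V\cap w^\perp)\oplus\mathcal U$. This condition is open. It is preserved when $\Gamma$ decreases, because the square root is then multiplied on the right by a contraction. If $\mathsf h\succ t$, define

$$\mathcal L(\Lambda)=(\operatorname{Tr}\otimes\tau)\log\Big(1+\Theta^{1/2}\big(\Lambda\otimes(\mathsf h-t)^{-1}\big)\Theta^{1/2}\Big),$$

$$J(\Gamma)=\tfrac12\sup_{\Lambda\succeq0}\{\mathcal L(\Lambda)-\beta\operatorname{Tr}\Lambda\Gamma\},\qquad\mathcal P_t(Q)=\inf_{\Gamma\succ0\text{ admissible}}J(\Gamma).$$

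Otherwise put $\mathcal P_t=\infty$. This is the cost of suppressing the outliers. It vanishes when the typical matrix $\beta^{-1}\nabla\mathcal L(0)$ is admissible. The complexity is

$$\Psi_t(B)=\sup_\omega\limsup_{n\to\infty}\sup_{\substack{Q\text{ critical}\\ \ell\in B}}\Big\{F(\omega,\nu)-\sum_c\beta_c\operatorname{KL}(Q_c|N(0,\Sigma_c^V))-\mathcal P_t(Q)\Big\}.\tag5$$

Write $\Psi_{\min}=\sup_{t>0}\Psi_t$, and let $B^\eta$ be the open $\eta$-neighborhood of $B$.

**Theorem 2.** *Assume (A1) and (A2).*

*(i) For all $t\ge0$ and $\eta>0$,*

$$\Psi_{t+\eta}(B^\circ)\le\liminf\frac1d\log\mathbb E\mathcal N_t(B)\le\limsup\frac1d\log\mathbb E\mathcal N_t(B)\le\Psi_{t-\eta}(B^\eta).$$

*(ii) Suppose that $\sigma_1''(y_*)>0>y_*\sigma_1'(y_*)$ at some point $y_*$. Fix all parameters except $\beta_1$. For all but countably many $\beta_1$, and for every interval $B$,*

$$\Psi_{\min}(B^\circ)\le\liminf\frac1d\log\mathbb E\mathcal N_0(B)\le\limsup\frac1d\log\mathbb E\mathcal N_0(B)\le\inf_{\eta>0}\Psi_{\min}(B^\eta).$$

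*In particular, the expected number of local minima is then $\exp(d\,\Psi_{\min}(\mathbb R)+o(d))$.*

The condition in (ii) holds for all the losses listed after (A2).

## IV. The Kac-Rice Formula for Several Correlated Classes

Write $X$ for the matrix with rows $\xi_\mu$, and put $g_\mu=\sigma_{c(\mu)}'(y_\mu)$ and $D_\mu=\sigma_{c(\mu)}''(y_\mu)$. Let $\hat\nu$ be the empirical laws of $y$ in the classes, and $P_w$ the projection onto $w^\perp$. Then

$$\nabla L=m^{-1}P_wX^\top g,\qquad H=\nabla^2L=m^{-1}X^\top DX-\kappa\quad\text{on }w^\perp.$$

Given $y$, the gradient has law $N(b,S_w/m)$. Its density at zero is

$$p(w,y)=(m/2\pi)^{(d-1)/2}(\det S_w)^{-1/2}e^{-m\mathcal E/2}.\tag6$$

Let $\mathbb P_*$ denote the law conditioned on $y$ and on $\nabla L(w)=0$.

Almost surely $g\ne0$ on the whole sphere. Indeed, $g=0$ confines $Xw$ to a countable set, while $X$ is almost surely injective and, as $m>d$, its range almost surely misses any given non-zero vector.

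Where $g\neq0$, the map $X\mapsto\nabla L(w)$ is a submersion, even in the directions that fix $y$. The pairs $(w,X)$ with zero gradient thus form a $C^1$ manifold of dimension $md$. Sard's theorem for its projection onto $X$ shows that all critical points are almost surely non-degenerate. The area formula for that projection and the coarea formula for the projection onto $w$ give

$$\mathbb E\mathcal N(B)=\int_{\mathbb S^{d-1}}dw\ \mathbb E_y\Big[p(w,y)\,\mathbb E_*\big[|\det H|\,\mathbf 1_{(L,\iota)\in B}\big]\Big],\tag7$$

and likewise for $\mathcal N_t$.

Under $\mathbb P_*$ the data can be represented as

$$\xi_\mu=\xi_\mu^1-g_\mu\Sigma_{c,w}S_w^{-1}\frac1m\sum_{\mu'}g_{\mu'}P_w\xi_{\mu'}^1,\qquad\xi_\mu^1=\frac{y_\mu}{\rho_c}\Sigma_cw+\Sigma_{c,w}^{1/2}z_\mu,\tag8$$

with $c=c(\mu)$ and $Z=(z_\mu)$ standard Gaussian. Hence $\|X\|\le C(\|Z\|+|y|)$, and $X$ is Lipschitz in $Z$. It is also a bounded-rank perturbation of an unconditioned data matrix.

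Call $y$ *regular* if $|y|^2\le Rm$ and $f\ge1/R$. By (6) and (8),

$$|\mathbb S^{d-1}|\,p\le(C/f)^{d/2},\qquad\mathbb E_*|\det H|^2\le C^d(1+|y|^2/m)^{2d}.\tag9$$

The arithmetic-geometric mean inequality gives $f^{-1/2}\le\prod|g_\mu|^{-1/m}$. By (A1), $\mathbb Ef^{-qd/2}\le C^d$ for some $q>1$. Markov's and Hölder's inequalities now show that irregular $y$ contribute at most $e^{-A(R)d}$ to (7), where $A(R)\to\infty$ as $R\to\infty$.

There is a parallel bound for the variational problems. The entropy inequality gives

$$-\tfrac12\log f\le\theta^{-1}\sum_cp_c\operatorname{KL}(\nu_c|N(0,\rho_c))+C,\tag{10}$$

and $U\le\log(C+|\kappa|)$. Since $\theta\beta>1$, a lower bound on the functional in (3) or (5) bounds the relative entropies, the second moments of $\nu$, and $1/f$, uniformly in $n$.

### A. The Expectation of the Determinant

**Lemma 3.** *Let $H^0=m^{-1}\sum D_\mu\xi_\mu\xi_\mu^\top-\kappa$, with unconditioned data and bounded deterministic weights whose empirical laws converge in each class. Then $d^{-1}\operatorname{Tr}P(\Sigma)(H^0-z)^{-1}\to\tau(P(a)G(z))$ in probability, and*

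$$\sum_c\beta_c\,\nu_c\Big(\Big|\frac{s_cD}{1+s_cD}\Big|^2\Big)\le1\qquad(\operatorname{Im}z>0).\tag{11}$$

*If $\sum\beta_c\nu_c(|D|>\delta)>1+\delta$, then the density of $\pi$, and its Stieltjes transform to the left of its support, are bounded by a constant $C(\delta,\beta,\lambda_\pm)$. In particular, $U$ and $\iota$ are continuous at every absolutely continuous $\nu$, in the Wasserstein-1 topology and jointly with $(\beta_c)$.*

*Proof.* The first claim is the standard resolvent computation [18,19]. Put $\mathcal R=(H^0-z)^{-1}$ and $s_c=m^{-1}\operatorname{Tr}\Sigma_c\mathcal R$, and form $\bar s_c,G$ as in (2) with $\Sigma_c$ in place of $a_c$. Then

$$G-\mathcal R=G\Big(\frac1m\sum D_\mu\xi_\mu\xi_\mu^\top-\sum\bar s_c\Sigma_c\Big)\mathcal R,\qquad\xi_\mu^\top\mathcal R=\frac{\xi_\mu^\top\mathcal R_\mu}{1+D_\mu\xi_\mu^\top\mathcal R_\mu\xi_\mu/m},$$

where $\mathcal R_\mu$ omits sample $\mu$. For large $\operatorname{Im}z$, concentration of Gaussian quadratic forms gives $d^{-1}\operatorname{Tr}P(G-\mathcal R)\to0$, and (2) is a contraction. Vitali's theorem extends the limit to the upper half-plane. The contraction also shows that $\pi$ is weakly continuous in the parameters.

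For (11) we may assume that the limiting weights are not all zero. Let

$$e_c=-\operatorname{Im}\bar s_c=p_c\operatorname{Im}s_c\ \nu_c\big(|D/(1+s_cD)|^2\big),\qquad N=\sum e_ca_c.$$

We have $\operatorname{Im}G\succeq GNG^*$. By Cauchy-Schwarz,

$$|\beta s_c|^2\le\tau(a_cGNG^*)\,\tau(a_cN^{-1})\le\beta\operatorname{Im}s_c\ \tau(a_cN^{-1}).$$

Multiplying by $e_c/(\beta\operatorname{Im}s_c)$ and summing over $c$ proves (11).

Each $\beta s_c$ is the Stieltjes transform of a measure between $\lambda_-\pi$ and $\lambda_+\pi$. So if $\operatorname{Im}\tau(G)$ is large, or if $\tau(G)$ is large to the left of the support, then every $|s_c|$ is large. This contradicts (11). The density bound and weak continuity give the last claim. ∎

We call events *negligible* if their probability decays faster than $e^{-Ad}$ for every $A$.

**Lemma 4.** *Let $w,y$ be deterministic sequences with $y$ regular and $\hat\nu\to\nu$, where $\nu$ is absolutely continuous. Under $\mathbb P_*$, any fixed deviation of the spectral measure of $H$ from $\pi$ is negligible, and*

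$$d^{-1}\log\mathbb E_*|\det H|\to U(\nu).$$

*Proof.* Convergence of the spectral measure follows from Lemma 3 and interlacing. For Lipschitz $\varphi$, the function $d^{-1}\operatorname{Tr}\varphi(H)$ is $(C_M/d)$-Lipschitz in $Z$ on $\{\|Z\|\le M\sqrt m\}$. Deviations therefore have probability at most $e^{-c_Md^2}+e^{-cM^2d}$ for every large $M$.

Apply this to $\varphi(x)=\log\max(|x|,\epsilon)$. It shows that $|\det H|>e^{d(U+\eta)}$ is negligible for every $\eta>0$. Together with (9), this gives the upper bound.

For the lower bound, choose a class $c$, a sign and $\delta_0>0$ such that $\nu_c(\pm D>\delta_0)>0$. For small $\delta$, let $k=\lfloor\delta d\rfloor$, and take a set $\mathcal T$ of $k+1$ samples of this class with $\pm D_\mu>\delta_0$. Choose a $k$-dimensional subspace $E\subset\mathbb R^{\mathcal T}\cap g^\perp$.

In an orthonormal basis of $E$, the rows of $X_E$ are independent Gaussians with covariance $\Sigma_{c,w}$. They are independent of $X_{E^\perp}$ and of the gradient. Completing the square gives

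$$H=H_0+m^{-1}(\zeta\Sigma_{c,w}^{1/2}+Y)^\top D_E(\zeta\Sigma_{c,w}^{1/2}+Y).$$

Here $\zeta$ is a standard Gaussian $k\times(d-1)$ matrix, $H_0$ and $Y$ depend only on $X_{E^\perp}$, and the compression $D_E$ satisfies $|\det D_E|\ge\delta_0^k$. Up to a bounded rank-one term, $H_0$ is $H$ with the weights in $\mathcal T$ set to zero.

Condition on $X_{E^\perp}$. Then $\Pi(\zeta)=\det H$ is a polynomial of degree at most $2k$. Diagonalize $\Sigma_{c,w}^{-1/2}H_0\Sigma_{c,w}^{-1/2}$, and call its eigenvalues $h_i$. By the determinant lemma and Cauchy-Binet, the part of degree $2k$ is

$$\Pi_{\rm top}(\zeta)=\det\Sigma_{c,w}\,\det(D_E/m)\sum_{|I|=k}\det(\zeta_I)^2\prod_{i\notin I}h_i.$$

If $c_\alpha$ are its coefficients, the Hermite expansion gives

$$\|\Pi\|_2^2\ge\sum_\alpha\alpha!\,c_\alpha^2=\mathbb E|\Pi_{\rm top}(\zeta^{\mathbb C})|^2,$$

where $\zeta^{\mathbb C}$ is standard complex Gaussian. Different sets $I$ contribute different monomials, and $\mathbb E|\det\zeta_I^{\mathbb C}|^4\ge(k!)^2$.

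Gaussian hypercontractivity states that $\|\Pi\|_4\le3^k\|\Pi\|_2$ in degree $2k$ [20]. Hölder's inequality then gives $\|\Pi\|_1\ge9^{-k}\|\Pi\|_2$. Keep the largest term $I$ and use $\Sigma_{c,w}\succeq\lambda_-$ on the $k$-th exterior power. We obtain

$$\mathbb E_\zeta|\det H|\ge k!\Big(\frac{\delta_0\lambda_-}{9m}\Big)^k\prod_{i>k}|\lambda_i(H_0)|,\tag{12}$$

with eigenvalues ordered by increasing modulus. The $k$ smallest eigenvalues have dropped out.

Along subsequences, the spectral measure of $H_0$ converges to a law $\pi_\delta$. By Lemma 3 its density is bounded uniformly in small $\delta$. With high probability, all factors in the product therefore exceed $c\delta$. The normalized logarithm of the right side of (12) is then at least

$$\int\log|x|\,d\pi_\delta-C\delta\log(1/\delta)-o(1).$$

As $\delta\to0$, this tends to $U(\nu)$ by Lemma 3. ∎

### B. Integration Around the Sphere

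**Lemma 5.** *For $w$ uniform on the sphere, $\omega_w$ satisfies a large deviation principle with speed $d$ and rate $-\operatorname{Ent}$.*

*Proof.* The moments defining $\omega_w$ range over a compact metrizable space, and all limit points are states. Local bounds therefore suffice.

For $A\succ0$ we have $\mathbb E(w^\top Aw)^{-d/2}=\det A^{-1/2}$. Apply this to $P(\Sigma^b)\oplus\epsilon I_r$ with $P(a)\succ0$. Markov's inequality and $\log x\le x-1$ give the upper bound.

Suppose next that $\omega^b=\tau(C\,\cdot)$ for a polynomial $C\succ0$. Let $w$ be the direction of a Gaussian vector with mean $(0,\sqrt d\,w_0)$ and covariance $C(\Sigma^b)\oplus I_r$. Then $\omega_w\to\omega$. The relative entropy with respect to the standard Gaussian is $-\frac d2\tau(\log C)+o(d)$, which gives the lower bound $\frac12\tau(\log C)$.

This function of $\tau(C\,\cdot)$ is concave. Moreover, $\sup_C\tau(\log C-CA)=-1-\tau(\log A)$ for $A\succ0$, and by faithfulness the supremum is infinite unless $A\succeq0$. By Fenchel-Moreau duality, the upper semicontinuous hull is $\operatorname{Ent}$. This extends the lower bound to all states. ∎

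### C. Large Deviations of Empirical Measures

*Proof of Theorem 1.* The variables $y_\mu/\sqrt{\rho_c}$ are standard Gaussians independent of $w$. By Sanov's theorem [21] and Lemma 5, $(\omega_w,\hat\nu)$ satisfies a large deviation principle with rate

$$-\operatorname{Ent}(\omega)+\sum_c\beta_c\operatorname{KL}(\nu_c|N(0,\rho_c)).$$

The Gaussian tail of $|y|$ upgrades the topology to Wasserstein-1.

For regular $y$, polynomial approximation of the inverse shows that $\mathcal E$ is continuous in $(\omega,\nu)$. By (6) and interlacing,

$$d^{-1}\log(|\mathbb S^{d-1}|\,p)\to\tfrac12\log(\beta e)-\tfrac12\tau(\log S)-\tfrac\beta2\mathcal E.$$

At points of finite rate, Lemma 4 evaluates the determinant. It also shows that the index fraction is close to $\iota(\nu)$ outside a negligible event. Negligible events and small neighborhoods of points of infinite rate can be discarded by (9).

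Restricting (7) to a neighborhood of one point gives the lower bound. A finite cover of the regular set, followed by $R\to\infty$, gives the upper bound.

If $\ell(\nu)$ is an endpoint of $I$, mix $\nu$ with a small amount of a smooth, compactly supported law to move $\ell$ inside. This is possible because the level sets of $\sigma_c$ are null. Convexity of relative entropy and continuity of the other terms give $\Psi(B^\circ)=\Psi(\overline B)$. ∎

## V. Local Minima of the Discriminating Perceptron

For every real $t$, define

$$\mathcal I_t(B)=\int dw\ \mathbb E_y\big[p(w,y)\,e^{dU(\hat\nu)}\mathbf 1_{L\in B}\,\mathbb P_*(H\succ t)\big].$$

Up to additive errors smaller than every exponential, the concentration in Lemma 4 gives $\mathbb E\mathcal N_t\le e^{o(d)}\mathcal I_t$. For $t\ge0$ it also gives $\mathbb E\mathcal N_t\ge e^{-o(d)}\mathcal I_{t+\eta}$, because the logarithm is Lipschitz on $[\eta,\infty)$. Theorem 2(i) therefore follows once we prove, for all real $t$,

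$$\Psi_{t+\eta}(B^\circ)\le\liminf\frac1d\log\mathcal I_t(B)\le\limsup\frac1d\log\mathcal I_t(B)\le\Psi_{t-\eta}(B^\eta).\tag{13}$$

### A. The Bottom of the Bulk

**Lemma 6.** *Suppose that given cell masses and $\kappa$ yield $\mathsf h\succeq t$, and let $\eta>0$. Perturb the masses and $\kappa$ by a sufficiently small amount, creating no new cell with negative weight. Then the corresponding matrix $H^0$ on the bulk block satisfies $H^0\succeq t-\eta$ with probability tending to one. In particular, the perturbed $\mathsf h$ is at least $t-\eta$.*

*Proof.* Follow the unperturbed solution of (2) along the real axis from $-\infty$ to $z=t-\eta/2$. We have $s_c>0$. By (11), $1+s_cD_j$ cannot vanish on a cell of positive mass, so it stays positive. By Lemma 3, $G$ is the conditional expectation of $(\mathsf h-z)^{-1}$, so it stays bounded and positive. By (A2),

$$A=\sum\bar s_c\Sigma_c^b-\kappa-z\succ0\quad\text{for large }d,\qquad m^{-1}\operatorname{Tr}\Sigma_c^bA^{-1}\to s_c.$$

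We use Gordon's inequality in the following form [14,15]. Let $Z_c,\zeta_c,\zeta_c'$ be independent standard Gaussian matrices and vectors, and put $v_c=(\Sigma_c^b)^{1/2}v$. For compact index sets and continuous $\psi(v,u,h)$,

$$\mathbb P\Big(\min_{v,u}\max_h\sum_ch_c^\top Z_cv_c+\psi<a\Big)\le2^K\,\mathbb P\Big(\min_{v,u}\max_h\sum_c\big(|v_c|\zeta_c^\top h_c+|h_c|\zeta_c'^\top v_c\big)+\psi\le a\Big).$$

In $\min_{|v|=1}v^\top H^0v$, impose $u_c=Z_cv_c$ through multipliers $h_c$. Restrict to $|u_c|\le C\sqrt m$, and let the bound on the multipliers grow after $d\to\infty$. In the comparison problem, the constraint implies

$$\big|u_c-|v_c|\zeta_c\big|\le|\zeta_c'^\top v_c|+o(\sqrt m).$$

For $s>0$ and $1+sD>0$, one has $Du^2+(u-x)^2/s\ge Dx^2/(1+sD)$. Up to an error that vanishes with the perturbation, the comparison value is thus at least the minimum of

$$z+v^\top Av-\sum_c\frac{(\zeta_c'^\top v_c)^2}{ms_c}.$$

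The $K$ vectors $A^{-1/2}(\Sigma_c^b)^{1/2}\zeta_c'/\sqrt{ms_c}$ are asymptotically orthonormal. Hence this minimum is at least $z-o(1)$. ∎

### B. A Decoupled Model

Fix $n$ and a sequence with $\omega_w\to\omega$ and $\operatorname{Ent}(\omega)>-\infty$. Choose a basis of $V$ consisting of $w$, a basis of $\mathbb R^r$, and monomials applied to $w$ in order of degree. Evaluate it in $\mathbb R^d$ and apply Gram-Schmidt. This identifies $V_0\subset\dots\subset V_n$ with subspaces of $\mathbb R^d$. The compressions of $\Sigma_c$ converge to $\Sigma_c^V$, and for $k<n$ we have $\Sigma_cV_k\subset V_{k+1}$ up to an error $o(1)$.

We will use the following *relaxation*. For regular $y$, a fixed number of gradient components is Gaussian, with bounded mean and covariance of order $1/m$. Moving their conditioned value by $o(1)$ changes the density by $e^{o(d)}$ and each data row by $o(1)$. Their vanishing can therefore be exchanged for their lying in a ball whose radius tends slowly to zero.

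The *decoupled model* has data $(x_\mu,\xi_\mu^b)\in V\oplus\mathbb R^{d-r}$, with independent blocks. The first block is distributed as the projection of $\xi_\mu$ onto $V$, and the second has covariance $\Sigma_c^b$. We examine it at the point $(w,0)$, with rounded weights in the Hessian. Condition on the $x_\mu$ and on $\sum g_\mu\xi_\mu^b=0$.

In cell $j$, write the matrix with rows $(g_\mu,x_\mu)/\sqrt m$ as $O_jM_j^{1/2}$, where $O_j$ is an isometry and $M_j$ is the empirical Gram matrix. Put $O=\bigoplus O_j$ and $\gamma=O^\top X^b/\sqrt m$. The quadratic form of $H-t$ is

$$(\mathbf xh+\gamma v)^\top\mathbf D(\mathbf xh+\gamma v)+v^\top(H''-t)v-(\kappa+t)|h|^2,\tag{14}$$

where $H''$ is the bulk Hessian formed from the rows orthogonal to the range of $O$.

Those rows are independent of $\gamma$ and unaffected by the conditioning. By asymptotic freeness of independent orthogonally invariant matrices [22], $(H'',\Sigma^b)$ converges in joint moments to $(\mathsf h,a)$. Deviations are negligible, by the Lipschitz argument of Lemma 4. The matrix $\sqrt m\,\gamma$ is centered Gaussian, and its covariance is $\Theta$ evaluated at $\Sigma^b$.

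Replace $H''-t$ in (14) by a matrix $A\succ0$. The resulting form is positive definite exactly when $\hat\Gamma=\gamma A^{-1}\gamma^\top$ is admissible, because

$$\{\gamma v:v^\top Av\le1\}=\{\hat\Gamma^{1/2}z:|z|\le1\}.$$

If $A$ is a function of $H''$, Gaussian integration gives

$$\mathbb E\big[e^{-\frac m2\operatorname{Tr}\Lambda\hat\Gamma}\,\big|\,H''\big]=\det\big(1+\Theta^{1/2}(\Lambda\otimes A^{-1})\Theta^{1/2}\big)^{-1/2}.\tag{15}$$

### C. The Upper Bound

Assume that the upper limit in (13) is finite. By Lemma 5 and compactness, there are a subsequence and points with $\omega_w\to\omega$ such that the integral is at most $e^{d\operatorname{Ent}(\omega)+o(d)}|\mathbb S^{d-1}|$ times its integrand at $w$. The state $\omega$ does not depend on $n$. Now fix $n$. For large $R$, we may restrict to regular $y$ and to $\|X\|\le R\sqrt m$.

*Step 1: decoupling.* Condition on the projections $x_\mu$ onto $V$. The remaining part of the gradient is Gaussian. Its density, multiplied by $|\mathbb S^{d-1}|$, is at most

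$$\exp\Big(\frac d2\big[\log(\beta e)-\tau(\log S)\big]+o(d)\Big).$$

Condition on this part as well. The row means then span a space of bounded dimension. The covariance is built from finitely many matrices, each differing by bounded rank from its counterpart in the decoupled bulk. So there is a subspace of $V^\perp$, of bounded codimension, on which the data have exactly the law of the conditioned decoupled bulk.

We restrict $H$ to the sum of this subspace and $V\cap w^\perp$, and round its weights up. Both operations preserve $H\succ t$. Bounded codimension does not affect joint limiting moments.

*Step 2: the law of a sample.* Relax the constraint on the gradient in $V$. Partition the configurations $(x_\mu)$ into boxes according to the cell masses, the matrices $M_j$, and the averages of finitely many test functions of $y$. Refine the partition slowly with $d$. Along a subsequence, we can select a box that carries an $e^{-o(d)}$ share of the integrand and on which these statistics and $\hat\nu$ converge. Call the last limit $\nu$.

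Let $E_d$ be the event that $(x_\mu)$ lies in this box, has regular $y$ and loss in $B$, and satisfies the relaxed constraint. Let $Q_{c,d}$ be the law of one sample of class $c$ given $E_d$. By exchangeability and superadditivity of relative entropy, as in [16],

$$\mathbb P(E_d)\le\exp\Big(-\sum_cm_c\operatorname{KL}(Q_{c,d}|N(0,\Sigma_c^V))+o(d)\Big).\tag{16}$$

These entropies are bounded, since the upper limit is finite. Thus $\nu$ is absolutely continuous. The statistics of $Q_d$ have the same limits as those of the box.

Discard the empty cells and the cells with negative weight and zero limiting mass. In the Hessian, set their weights to zero, which only increases it. In $Q_d$, condition on the other cells. Then restore criticality by a shear $x\mapsto x-gv_d$, where $v_d\perp w$ and $v_d=o(1)$. Call the result $Q_d'$.

The entropy of $Q_d'$ exceeds that of $Q_d$ by at most $o(1)$. Its loss lies in $B^\eta$, and its retained statistics have unchanged limits. A retained cell with too few samples to define $O_j$ has non-negative weight. We add to it a bounded number of independent samples with $g=x=0$, which again only increases the Hessian.

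*Step 3: the outliers.* Unless the limiting $\mathsf h$ satisfies $\mathsf h\succeq t$, the event $H\succ t$ is negligible. So we assume this. Lemma 6 then gives $\mathsf h(Q_d')\succeq t-o(1)$.

Take $A=(H''-t)_++\eta$. Its norm is bounded, so $H''-t\preceq(1-c\eta)A$. If (14) is positive, the form (4) for $\hat\Gamma$ at threshold $t-\eta$ is therefore at least $\eta|h|^2+c\eta|z|^2$.

The matrix $\hat\Gamma$ is also bounded. By compactness, $\hat\Gamma\preceq\Gamma_i$ for one of finitely many fixed matrices $\Gamma_i\succ0$, all admissible for $Q_d'$ at threshold $t-\eta$ when $d$ is large. By (15) and Markov's inequality, each of these events has probability at most $e^{-dJ(\Gamma_i)+o(d)}$. Here $J$ is computed from the limiting data at threshold $t-\eta$.

Since $\Gamma_i\succ0$ and $\mathcal L$ grows logarithmically, the supremum defining $J$ may be restricted to a fixed compact set. The value of $J(\Gamma_i)$ for $Q_d'$ thus converges to the limiting value. The conditional probability of positivity is at most $\exp(-d\,\mathcal P_{t-\eta}(Q_d')+o(d))$.

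Together with Step 1 and (16), this bounds the upper limit by the inner supremum in (5), at threshold $t-\eta$ and with $\ell\in B^\eta$. As $n$ was arbitrary, the upper bound in (13) follows.

### D. The Lower Bound

Fix $\omega$, a large $n$, and a critical $Q$ with $\ell\in B^\circ$ whose value in (5) at threshold $t'=t+\eta$ is at least $-A_0$. By (10), the typical inputs under $Q$ are regular, with $R$ independent of $n$. Fix an admissible $\Gamma\succ0$.

*Step 1: the decoupled model.* Change the law of the $x_\mu$ to $Q_{c(\mu)}$. This costs $d\sum\beta_c\operatorname{KL}(Q_c|N(0,\Sigma_c^V))+o(d)$. By the law of large numbers, the relaxed gradient constraint holds and all statistics converge. No sample falls in a null cell. By Lemma 6, $A=H''-t'$ is bounded below by a positive constant with high probability.

Let $\Lambda$ attain the supremum in $J(\Gamma)$, and put $\Gamma_\Lambda=\beta^{-1}\nabla\mathcal L(\Lambda)$. The optimality conditions are

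$$\Gamma_\Lambda\preceq\Gamma,\qquad\operatorname{Tr}\Lambda(\Gamma-\Gamma_\Lambda)=0.$$

Given $H''$, tilt $\gamma$ by $e^{-\frac m2\operatorname{Tr}\Lambda\hat\Gamma}$. The tilted law is Gaussian with covariance $O(1/m)$, so $\hat\Gamma$ concentrates. By (15), its limit is $\Gamma_\Lambda$ and the tilt has relative entropy $dJ(\Gamma)+o(d)$. The matrix $\Gamma_\Lambda$ is admissible. Hence the decoupled Hessian exceeds $t'$ with conditional probability at least $e^{-dJ(\Gamma)-o(d)}$.

*Step 2: localization.* Split $\mathbb R^d$ into the layers $V_k\ominus V_{k-1}$ for $0\le k<n$, and the last layer $V_{n-1}^\perp$, numbered $n$. On layer $k$ let

$$\chi_1=\cos\frac{\pi k}{2n},\qquad\chi_2=\sin\frac{\pi k}{2n}.$$

Then $Tv=(\chi_1v,\chi_2v)$ is an isometry from $\mathbb R^d$ into $V\oplus\mathbb R^{d-r}$, and $Tw=(w,0)$. Restricting the decoupled loss to the range of $T$ gives a model of the form (1) with covariances

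$$\Sigma_c'=\chi_1\Sigma_c\chi_1+\chi_2\Sigma_c\chi_2.$$

Up to $o(1)$, each $\Sigma_c$ is block tridiagonal in the layers. Passing to $\Sigma_c'$ preserves the diagonal blocks and multiplies the adjacent ones by $\cos(\pi/2n)$. Therefore

$$\|\Sigma_c'-\Sigma_c\|\le Cn^{-2}+o(1),\tag{17}$$

however fast the dimensions of the layers grow.

The Hessian of the restricted model is a compression of the decoupled Hessian. Its gradient consists of all but a bounded number of components of the decoupled gradient. Integrate those components over a ball of radius $1/m$ and apply the relaxation. This transfers the lower bound on the product of the gradient density and the positivity probability to the model $\Sigma'$. The threshold becomes $t+\eta/2$, and the loss in the bound is $e^{o(d)}$.

*Step 3: return to $\Sigma$.* Couple the conditioned models for $\Sigma$ and $\Sigma'$ by using the same $Z$ in (8). Outside an event of probability $e^{-c\sqrt n\,d}$, we have $\|Z\|\le n^{1/4}\sqrt m$. On this event, (17) and the removal of the rounding change the Hessian by $O(n^{-1/2})$ in norm. The density of $y$ and the density (6) change by factors $e^{O(d/n^2)}$. These constants depend on $A_0$ but not on $n$.

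For large $n$, the change in the Hessian is below $\eta/2$, and the exceptional event contributes exponentially less than the bound from Step 2. The argument applies to every sequence with $\omega_w\to\omega$. Lemma 5 therefore supplies the factor $e^{d\operatorname{Ent}(\omega)}$.

We obtain the functional in (5) with $J(\Gamma)$ in place of $\mathcal P_{t'}$, up to $O(n^{-2})$. Optimizing over $\Gamma$ and $Q$, letting $n\to\infty$, and optimizing over $\omega$ completes the proof of (13) and of Theorem 2(i). ∎

### E. Closing the Gap at Zero

It remains to compare the thresholds just above and just below zero. We do this by adding samples that stabilize the Hessian.

**Lemma 7.** *Under the condition of Theorem 2(ii), for every $\epsilon>0$ there is $\delta_0>0$, locally uniform in $\beta_1$, with the following property. For each $0<\delta<\delta_0$ there is $t>0$ such that, for large $d$,*

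$$\mathcal I_{-t}^{\beta_1}(B)\le e^{\epsilon d}\,\mathcal I_t^{\beta_1+\delta}(B^\epsilon)+e^{-d/\epsilon}.$$

*Proof.* At the price of the last term, restrict to regular $y$, to $\|X\|\le R\sqrt m$, and to $\hat\nu$ near a compact set of laws with bounded relative entropy. Constants may depend on $\epsilon$.

Add $\lfloor\delta d\rfloor$ samples of class 1 with inputs in a small interval around $y_*$. This restriction has probability at least $e^{-C\delta d}$. The new weights are at least $c>0$, and $\kappa$ decreases by at least $c\delta$. For the moment we keep the normalization $1/m$.

Let $\vartheta$ be the contribution of the new samples to the gradient. It is Gaussian, with mean $O(\delta)$ and covariance $O(\delta/d)$. The old gradient must now equal $-\vartheta$. For typical $\vartheta$, its density there is at least $e^{-C\sqrt\delta\,d}p(w,y)$.

This conditioning shifts the old row $\mu$ by $-g_\mu\vartheta_c$, where $\vartheta_c=\Sigma_{c,w}S_w^{-1}\vartheta$. Put $q_c=m^{-1}\sum_{\mu\in c}D_\mu g_\mu P_w\xi_\mu$, which is bounded. Let $\xi_1',\dots,\xi_K'$ be the tangential parts of $K$ of the new samples. The new Hessian satisfies

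$$H_{\rm new}\succeq H+c\delta-\sum_{i=1}^K\big(\sqrt\delta\,q_iq_i^\top+2\delta^{-1/2}\vartheta_i\vartheta_i^\top\big)+\frac cm\sum_{i=1}^K\xi_i'\xi_i'^\top.$$

Here $H$ and the $q_i$ have law $\mathbb P_*$ and are independent of the new samples.

Suppose $H\succ-c\delta/4$, and set $A=H+c\delta/2$. Outside a negligible event, Lemmas 3 and 4 give $d^{-1}\operatorname{Tr}A^{-1}\le C$, uniformly in $\delta$. Shift the chosen samples so that

$$\xi_i'=\xi_i^0+\delta^{1/4}\sqrt{m/(c\alpha)}\,q_i,$$

where $\xi_i^0$ has the original law and $\alpha\le1/2$ is a small constant. This costs relative entropy $O(\sqrt\delta\,d)$ and changes $\vartheta$ by $o(1)$. The inequality $(u+v)^2\ge\alpha u^2-2\alpha v^2$ cancels the terms in $q_i$ and leaves

$$H_{\rm new}\succeq\frac{c\delta}2+A-\sum_i\Big(2\delta^{-1/2}\vartheta_i\vartheta_i^\top+\frac{2c\alpha}m\xi_i^0\xi_i^{0\top}\Big).$$

With high probability, $\vartheta_i^\top A^{-1}\vartheta_i=O(\delta)$ and $\xi_i^{0\top}A^{-1}\xi_i^0/m=O(1)$. For small $\alpha$ and $\delta$, the sum is therefore dominated by $A$. Thus $H_{\rm new}\succeq c\delta/2$.

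After renormalization, the loss has changed by $O(\delta)$ and the gradient density by a further factor $e^{O(\delta d)}$. By Lemma 3, the change in $U$ vanishes with $\delta$. We may take $t=c\delta/4$. ∎

*Proof of Theorem 2(ii).* Put $\Psi_-=\inf_{t<0}\Psi_t$. For an open interval $B$, Lemma 7 and (13) give

$$\Psi_-^{\beta_1}(B)\le\max\big\{\Psi_{\min}^{\beta_1+\delta}(B^{2\epsilon})+\epsilon,\ -1/\epsilon\big\},\qquad0<\delta<\delta_0.\tag{18}$$

Fix $\eta>0$, and suppose that $\Psi_{\min}(B^\eta)<\Psi_-(B)$ for uncountably many $\beta_1$. Then there are rationals $q<q'$ with $\Psi_{\min}(B^\eta)<q<q'<\Psi_-(B)$ on an uncountable subset of a compact interval. That subset contains arbitrarily close pairs of points, which contradicts (18) for small $\epsilon$.

Now take all open intervals with rational or infinite endpoints, and all rational $\eta$. Outside one countable set of $\beta_1$, we have $\Psi_-(B)\le\Psi_{\min}(B^\eta)$ for all of them. Combining this with part (i) proves the claim. ∎

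## VI. Conclusion - Discussion

The annealed complexity of the perceptron with several correlated classes can be computed without any hypothesis on the Hessian determinant. The key estimate is (12): averaging over a small fraction of the samples removes the smallest eigenvalues from the determinant. For local minima, the directions generated from $w$ by the covariances also matter. The localization (17) separates them from the bulk even when the covariances do not commute.

Three questions remain. We have not shown that the exceptional set in Theorem 2(ii) is empty, and at such ratios we have only the bounds of part (i). The planted loss that is also considered in [1] is not treated here. Finally, all our counts are annealed, and the typical number of critical points may be smaller.
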